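# On the biconjugate of a Lipschitz function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a separable Banach space contains no copy of $\ell^1$ if, and only if, Fenchel biconjugation extends in exactly one order-preserving way, commuting with constants, from the convex and concave Lipschitz functions to all Lipschitz functions. The same is true for arbitrary Banach spaces if the extension is required to obey a semigroup law along rays. In the absence of $\ell^1$, this extension is linear, preserves Lipschitz constants and commutes with finite pointwise maxima. We also characterize the spaces without $\ell^1$ by a nonlinear form of Mazur's lemma.

## Introduction

Throughout, $E$ is a real Banach space, regarded as a subspace of $E^{**}$. We denote by $\mathcal{LIP}(E)$ the space of real Lipschitz functions on $E$, and by $\mathcal{CLB}(E)$ the set of real convex functions on $E$ that are Lipschitz on bounded sets.

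If $f$ is proper, convex and lower semicontinuous, its Fenchel biconjugate $f^{**}$ is a convex, weak\* lower semicontinuous extension of $f$ to $E^{**}$. It is real-valued if $f\in\mathcal{CLB}(E)$, and it has the same Lipschitz constant as $f$ if $f$ is Lipschitz. Fitzpatrick and Simons proved in [4], Theorem 6 that, under the Attouch–Brézis constraint qualification,

$$(f\vee g)^{**}=f^{**}\vee g^{**}\ \text{ on }E^{**},\tag{0.1}$$

where $\vee$ is the pointwise maximum. There is a similar formula for sums. Thus, for continuous convex functions, evaluating the biconjugate at a point of $E^{**}$ is very much like evaluating the function at a point of $E$. We ask whether this already determines the value of a *nonconvex* function at that point.

Conjugating a nonconvex function twice retains only its closed convex envelope, so we formulate the question differently. An *extension of biconjugation* assigns to each $u\in\mathcal{LIP}(E)$ a function $\widetilde u\colon E^{**}\to\mathbb R$ in such a way that

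$$c\in\mathbb R\ \text{ and }\ u\le v+c\quad\Longrightarrow\quad\widetilde u\le\widetilde v+c,\tag{0.2}$$

$$f\in\mathcal{LIP}(E)\text{ is convex}\quad\Longrightarrow\quad\widetilde f=f^{**}\ \text{ and }\ \widetilde{-f}=-f^{**}.\tag{0.3}$$

We call the extension *coherent* if two steps in the same direction give the same result as one. Precisely, whenever $a\in E$, $\xi\in E^{**}$ and $s,t\ge0$, the function $w(x):=\widetilde u(x+a+t\xi)$ is to be Lipschitz on $E$ and to satisfy

$$\widetilde w(s\xi)=\widetilde u\big(a+(s+t)\xi\big).\tag{0.4}$$

Coherent extensions exist in every Banach space (Lemma 6). Our main result, Theorem 13, contains the following statement.

*There is exactly one coherent extension of biconjugation if, and only if, $E$ contains no isomorphic copy of $\ell^1$. If $E$ is separable, the word "coherent" can be omitted.*

We shall see in Theorem 14 that this unique extension is linear, preserves Lipschitz constants, and satisfies (0.1) for all Lipschitz functions. When $E$ is separable and does not contain $\ell^1$, it is given by

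$$\widetilde u(\xi)=\inf_{f\ge u}f^{**}(\xi)=\sup_{-g\le u}\big[-g^{**}(\xi)\big],\tag{0.5}$$

where $f$ and $g$ run over the convex Lipschitz functions. In that case $\widetilde u$ is also continuous for Simons's topology $\mathcal T_{\mathcal{CLB}}$ (see [14]), the coarsest topology on $E^{**}$ for which $f^{**}$ is continuous for all $f\in\mathcal{CLB}(E)$. Remark 15 shows that separability cannot be dropped from these last assertions.

There is also a statement that does not mention the bidual. A *convex block sequence* of $\{x_n\}$ is a sequence of points $y_j\in\operatorname{co}\{x_n\colon p_j\le n<p_{j+1}\}$, where $p_1<p_2<\cdots$. An *$\ell^1$-sequence* is a sequence equivalent to the unit vector basis of $\ell^1$. Let $\{x_n\}$ be a bounded sequence with no $\ell^1$-subsequence, in any Banach space. Corollary 11 shows that, for every Lipschitz function $u$, there is a convex block sequence such that

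$$\operatorname{diam}u\big(\operatorname{co}\{y_j\colon j\ge n\}\big)\to0\quad\text{as }n\to\infty.\tag{0.6}$$

The same holds for mappings into a reflexive space that are uniformly continuous on bounded sets. If $\{x_n\}$ converges weakly, (0.6) follows from Mazur's lemma. If $\{x_n\}$ is weakly Cauchy and not weakly convergent, however, the diameters of the convex hulls themselves are bounded away from zero. We prove in Theorem 12 that, for every $\ell^1$-sequence, (0.6) fails for some Lipschitz $u$.

We now describe the closest earlier work known to us. The calculus of biconjugates was developed further by Fitzpatrick and Simons [5] and by Zălinescu [15], and recently for infinite systems by Correa, Hantoute and López [2]. These papers concern convex functions. Polynomials can be extended to the bidual by the method of Aron and Berner [1]. Lipschitz functions can be extended by local reflexivity and ultrapowers (compare [10]), but that construction involves choices.

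The classical characterizations of the spaces without $\ell^1$, due to Rosenthal [13], Odell and Rosenthal [11] and Haydon [8], are linear. Lemma 7 adapts their argument with independent sequences, and is close in spirit to Godefroy [6]. The analogue of (0.6) for spheres of subspaces holds in $c_0$ (Gowers [7]) and fails in $\ell^2$ (Odell and Schlumprecht [12]). The nearest predecessor of (0.6) is Kalton's concentration theorem for mappings from interlacing graphs into reflexive spaces [9]. It controls averages of a fixed length when interlaced averages are close together, which is a hypothesis of Banach–Saks type. We need no such hypothesis, but our alternating choice of points in Theorem 8 and our use of weak limits in Theorem 10 are related to his argument.

The idea of the proof is that $U(a,t):=\widetilde u(a+t\xi)$ formally solves the transport equation $\partial_tU=\langle D_aU,\xi\rangle$, whose velocity lies outside $E$. Lemma 5 is a version of Perron's method for this equation. Theorem 8 is a comparison principle, suggested by the doubling of variables of Crandall and Lions [3]. No results on differential equations are used.

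Apart from textbook facts, we need only the two theorems below. The first is [4], Corollary 7. The second is the solution of the distortion problem in [12], and is used only in the proof of Theorem 12.

**Theorem 1.** *If $g_0$ is proper, convex and lower semicontinuous on $E$, and $g_1,\dots,g_m$ are real, convex and continuous, then $(g_0\vee\dots\vee g_m)^{**}=g_0^{**}\vee\dots\vee g_m^{**}$.*

**Theorem 2.** *There exist $\rho>1$ and an equivalent norm $|\cdot|$ on real $\ell^2$ such that every infinite dimensional closed subspace contains vectors $a,b$ with $\|a\|_2=\|b\|_2=1$ and $|a|>\rho|b|$.*

## Limits at a point of the bidual

Let $\xi\in E^{**}$. We say that a set $C\subset E$ *reaches* $\xi$ if $\xi$ belongs to its weak\* closure. We write $d_C$ for the distance function of $C$ on $E$. Let $\mathcal W(\xi)$ be the family of sets

$$W=\{x\in E\colon\ f_i(x)<f_i^{**}(\xi)+\varepsilon\ \text{ for }i=1,\dots,m\},$$

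where $f_1,\dots,f_m\in\mathcal{CLB}(E)$ and $\varepsilon>0$. These sets are open and convex, and the intersection of any two of them contains a bounded third.

**Lemma 3.** *Let $\xi\in E^{**}$, and let $C$ be a convex set that reaches $\xi$.*

(a) *$C$ meets every member of $\mathcal W(\xi)$. In particular, $\mathcal W(\xi)$ is a filter base. We indicate limits along it by $y\rightsquigarrow\xi$.*

(b) *As $y\rightsquigarrow\xi$, we have $y\to\xi$ weak\*, $f(y)\to f^{**}(\xi)$ for every $f\in\mathcal{CLB}(E)$, and $d_C(y)\to0$.*

(c) *If $\xi$ is a weak\* cluster point of $\{x_n\}$ and $W_1,W_2,\ldots\in\mathcal W(\xi)$, then $\{x_n\}$ has a convex block sequence with $y_j\in W_j$ for all $j$.*

*Proof.* (a) Let $W$ be as displayed above. Let $g_0$ be the indicator function of $\overline C$, let $g_i:=f_i-f_i^{**}(\xi)$, and let $h:=g_0\vee\dots\vee g_m$. Weak\* lower semicontinuity gives $g_0^{**}(\xi)\le0$. By Theorem 1, $\inf_Eh\le h^{**}(\xi)\le0$. Thus $W$ meets $\overline C$ and, being open, it meets $C$. For the second assertion, take $C:=E$.

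(b) The first limit holds because $E^*\subset\mathcal{CLB}(E)$. It implies that $\liminf f(y)\ge f^{**}(\xi)$, and $\limsup f(y)\le f^{**}(\xi)$ holds by definition. Finally, $d_C^{**}(\xi)\le0$ by weak\* lower semicontinuity.

(c) Apply (a) successively to the sets $\operatorname{co}\{x_n\colon n\ge p_j\}$. ▌

By (b), each member of $\mathcal W(\xi)$ reaches $\xi$, and $\mathcal W(\xi)$ is a base for the trace on $E$ of the $\mathcal T_{\mathcal{CLB}}$-neighborhoods of $\xi$. An affine change of variable in (b) also gives

$$\lim_{y\rightsquigarrow\xi}f(a+ry)=f^{**}(a+r\xi)\qquad(f\in\mathcal{CLB}(E),\ a\in E,\ r\in\mathbb R).\tag{3.1}$$

For $u\in\mathcal{LIP}(E)$, $a\in E$ and $t\ge0$, put

$$S_t^+u(a):=\limsup_{y\rightsquigarrow\xi}u(a+ty)\quad\text{and}\quad S_t^-u(a):=\liminf_{y\rightsquigarrow\xi}u(a+ty).$$

If $u$ is $L$-Lipschitz then so are $S_t^\pm u$, and $|S_t^\pm u-u|\le Lt\|\xi\|$. Since $sW+tW=(s+t)W$ for convex $W$, we have

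$$S_s^+S_t^+\le S_{s+t}^+\quad\text{and}\quad S_s^-S_t^-\ge S_{s+t}^-.\tag{3.2}$$

**Lemma 4.** *If some separable subspace $Y$ of $E$ reaches $\xi$, then both inequalities in (3.2) are equalities.*

*Proof.* Since $S_t^-u=-S_t^+(-u)$, we need only consider $S^+$. After translating and rescaling, it suffices to prove that $S_1^+u(0)\le S_s^+S_t^+u(0)$ when $u$ is 1-Lipschitz, $s,t>0$ and $s+t=1$.

Let $c>S_s^+S_t^+u(0)$. Choose a bounded $W_0\in\mathcal W(\xi)$ such that $S_t^+u(sy)<c$ for all $y\in W_0$. Choose a sequence $\{y_k\}_{k\ge1}$ in $Y\cap W_0$, every tail of which is dense in $Y\cap W_0$. The sets $A_j:=\operatorname{co}\{y_1,\dots,y_j\}$ are compact and $u$ is Lipschitz. Hence there are $W_0\supset W_1\supset W_2\supset\cdots$ in $\mathcal W(\xi)$ such that

$$j\ge1,\ y\in A_j\text{ and }z\in W_j\quad\Longrightarrow\quad u(sy+tz)<c.\tag{4.1}$$

Let $r(k)$ be the largest $j\in\{0,\dots,k\}$ for which $y_k\in W_j$. Fix $N\ge1$, and let $D$ be the set of all finite convex combinations $\sum_k\lambda_ky_k$ such that

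$$\sum_{k\colon r(k)\le j\le k}\lambda_k\le\frac1N\quad\text{for all }j\ge1.\tag{4.2}$$

The set $D$ is convex. We claim that it reaches $\xi$. Let $W\in\mathcal W(\xi)$. By Lemma 3(a), each $Y\cap W\cap W_j$ is a nonempty relatively open subset of $Y\cap W_0$. So we can choose $k_1,\dots,k_N$ with $y_{k_i}\in W$ and $r(k_{i+1})>k_i$. The intervals $[r(k_i),k_i]$ are disjoint, so the mean of these $N$ points lies in $D\cap W$. This proves the claim. Lemma 3(b) now gives $S_1^+u(0)\le\sup_Du$.

Let $x=\sum_k\lambda_ky_k$ satisfy (4.2), and let $j$ be the least integer with $\lambda_1+\dots+\lambda_j\ge s$. Splitting the $j$th term, we can write

$$x=sy+\sum_{k\ge j}\mu_ky_k,\quad\text{where }y\in A_j,\quad0\le\mu_k\le\lambda_k\quad\text{and}\quad\sum_{k\ge j}\mu_k=t.$$

If $k\ge j$ and $y_k\notin W_j$ then $r(k)<j$. By (4.2), the terms of this kind have total weight at most $1/N$. Replacing their vectors $y_k$ by a point of $W_j$, we obtain $z\in W_j$ with $\|x-(sy+tz)\|\le N^{-1}\operatorname{diam}W_0$. From (4.1),

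$$S_1^+u(0)\le\sup_Du\le c+N^{-1}\operatorname{diam}W_0.$$

Now let $N\to\infty$ and let $c$ decrease to $S_s^+S_t^+u(0)$. ▌

## The flows in a given direction

We call a map $P\colon\mathcal{LIP}(E)\to\mathcal{LIP}(E)$ *admissible* if, for all $a\in E$ and $c\in\mathbb R$,

$$u\le v(\cdot+a)+c\quad\Longrightarrow\quad Pu\le(Pv)(\cdot+a)+c.$$

Such a map preserves order, commutes with translations and with the addition of constants, and does not increase Lipschitz constants.

A *$\xi$-flow* is a family $\{P_t\}_{t\ge0}$ of admissible maps such that

$$S_t^-\le P_t\le S_t^+\quad\text{and}\quad P_{s+t}=P_sP_t\qquad(s,t\ge0).$$

In particular, $P_0$ is the identity. If $P$ is a $\xi$-flow then so is $u\mapsto\lambda^{-1}P_t(\lambda u)$, for every real $\lambda\ne0$. Under the hypothesis of Lemma 4, both $S^+$ and $S^-$ are $\xi$-flows.

**Lemma 5.** *For every $\xi\in E^{**}$ there is a $\xi$-flow $P$ such that, for all $u,v\in\mathcal{LIP}(E)$ and $t\ge0$,*

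$$P_t(u+v)\le P_tu+P_tv\quad\text{and}\quad P_t(u\vee v)=P_tu\vee P_tv.\tag{5.1}$$

*Proof.* Let $\mathcal R$ be the set of all families $\{P_t\}$ of admissible maps that satisfy (5.1), $S_t^-\le P_t\le S_t^+$ and $P_sP_t\le P_{s+t}$. By (3.2), $S^+\in\mathcal R$.

Admissibility and (5.1) are preserved by composition and by finite-valued pointwise limits of decreasing nets. If $P$ is the infimum of a chain $\{P^i\}$ in $\mathcal R$, then also $P_sP_t\le P_s^iP_t^i\le P_{s+t}^i$ for every $i$, and so $P\in\mathcal R$. By Zorn's lemma, $\mathcal R$ has a minimal element, which we denote by $P$.

Let $P_t'$ be the infimum of the products $P_{t_1}\cdots P_{t_n}$ with $t_i\ge0$ and $t_1+\dots+t_n=t$. These products decrease when the corresponding partition of $[0,t]$ is refined, and they are bounded below by $S_t^-$, by (3.2). So $P_t'$ is admissible, satisfies (5.1), and lies between $S_t^-$ and $P_t$. Using the partitions of $[0,s+t]$ that contain $s$, we see that $P_s'P_t'\le P_{s+t}'$. Thus $P'\in\mathcal R$, and minimality gives $P'=P$. Consequently,

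$$P_{s+t}=P_{s+t}'\le P_sP_t\le P_{s+t}.\qquad ▌$$

**Lemma 6.** *Let $\xi\in E^{**}$.*

(a) *Every extension of biconjugation satisfies $S_t^-u(a)\le\widetilde u(a+t\xi)\le S_t^+u(a)$. In particular, $\widetilde u=u$ on $E$.*

(b) *If the extension is coherent, then $P_tu(a):=\widetilde u(a+t\xi)$ defines a $\xi$-flow.*

(c) *There exists a coherent extension. If $\xi\notin E$, every $\xi$-flow arises from a coherent extension as in (b).*

*Proof.* (a) Let $u$ be $L$-Lipschitz, $W\in\mathcal W(\xi)$ be bounded, $C:=a+tW$ and $c:=\sup_Cu$. Then $f:=c+Ld_C$ is convex and Lipschitz, and $u\le f$. Since $C$ reaches $a+t\xi$,

$$\widetilde u(a+t\xi)\le f^{**}(a+t\xi)\le c.\tag{6.1}$$

Taking the infimum over $W$ gives the upper bound. The lower bound follows in the same way from $u\ge\inf_Cu-Ld_C$.

(b) With $t=0$ and $s=1$, (0.4) says that the extension commutes with translations by elements of $E$. Together with (0.2), this makes $P_t$ admissible. The general case of (0.4) then reads $P_sP_t=P_{s+t}$, and the required bounds are given by (a).

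(c) We may suppose that $E\ne E^{**}$. Choosing one representative for each ray of $E^{**}/E$, we obtain a set $\Xi$ such that every element of $E^{**}\setminus E$ is uniquely of the form $a+t\zeta$ with $a\in E$, $t>0$ and $\zeta\in\Xi$. If $\xi\notin E$, we can arrange that $\xi\in\Xi$.

For each $\zeta\in\Xi$ choose any $\zeta$-flow $P^\zeta$; one exists by Lemma 5. Put $\widetilde u(a+t\zeta):=P_t^\zeta u(a)$ for $t\ge0$. Then (0.2) is clear, and (0.3) follows from (3.1). To check (0.4) in the direction $b+r\zeta$, where $b\in E$ and $r\ge0$, note that $w=(P_{tr}^\zeta u)(\cdot+a+tb)$. Hence

$$\widetilde w(sb+sr\zeta)=P_{sr}^\zeta P_{tr}^\zeta u\big(a+(s+t)b\big)=\widetilde u\big(a+(s+t)(b+r\zeta)\big).\qquad ▌$$

## The comparison of two flows

We call $\xi\in E^{**}$ *tame* if it is reached by a bounded subset of $E$ that contains no $\ell^1$-sequence. If $E$ does not contain $\ell^1$ then, by Goldstine's theorem, every element of $E^{**}$ is tame.

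**Lemma 7.** *Let $\xi$ be tame, $\varphi\colon E\to\mathbb R$ be convex and 1-Lipschitz, and $\gamma>0$. Then there exist $v\in E$ and $\delta>0$ such that*

$$\|v\|<\gamma\quad\text{and}\quad\varphi^{**}(v+\delta\xi)+\varphi^{**}(v-\delta\xi)<2\varphi(v)+\gamma\delta.$$

*Proof.* Suppose that the conclusion is false, and let $A$ be any bounded set that reaches $\xi$. We shall find an $\ell^1$-sequence in $A$. For $v\in E$, put

$$p_\pm(v):=\inf_{\delta>0}\frac{\varphi^{**}(v\pm\delta\xi)-\varphi(v)}\delta.$$

The functions $p_\pm$ are bounded and upper semicontinuous. By convexity, the infima are limits as $\delta\to0$, so $p_++p_-\ge\gamma$ on $U_0:=\{v\in E\colon\|v\|<\gamma\}$. Put

$$m:=\inf_{U_0}p_+,\qquad\alpha:=m-\gamma/4,\qquad\beta:=m-\gamma/2.$$

The set $U:=\{v\in U_0\colon p_+(v)<m+\gamma/2\}$ is open and nonempty. On it we have $p_+>\alpha$ and $p_->-\beta$.

Let $G_1,\dots,G_q$ be nonempty open subsets of $U$. Choose $v_i\in G_i$ and $\delta>0$ so that $v_i\pm\delta A\subset G_i$ for all $i$. Since $\varphi^{**}$ is weak\* lower semicontinuous and $A$ reaches $\xi$, there exists $x\in A$ such that, for all $i$,

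$$\varphi(v_i+\delta x)>\varphi(v_i)+\alpha\delta\quad\text{and}\quad\varphi(v_i-\delta x)>\varphi(v_i)-\beta\delta.$$

The open sets

$$G_i^+:=\{v\in G_i\colon\varphi(v)-\varphi(v-\delta x)>\alpha\delta\},\qquad G_i^-:=\{v\in G_i\colon\varphi(v+\delta x)-\varphi(v)<\beta\delta\}$$

therefore contain $v_i+\delta x$ and $v_i-\delta x$, respectively. If $x^*\in\partial\varphi(v)$, then $\langle x,x^*\rangle>\alpha$ when $v\in G_i^+$, and $\langle x,x^*\rangle<\beta$ when $v\in G_i^-$.

Start with the single set $U$ and repeat this splitting. Since $\varphi$ has a subgradient of norm at most 1 at every point, we obtain $x_1,x_2,\ldots\in A$ with the following property. For every $n$ and every $J\subset\{1,\dots,n\}$, some $x^*$ of norm at most 1 satisfies $\langle x_j,x^*\rangle>\alpha$ for $j\in J$ and $\langle x_j,x^*\rangle<\beta$ for the other $j\le n$.

Given $a_1,\dots,a_n\in\mathbb R$, subtract the functionals that correspond to $J:=\{j\colon a_j\ge0\}$ and to its complement. This gives

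$$2\Big\|\sum_ja_jx_j\Big\|\ge(\alpha-\beta)\sum_j|a_j|.$$

So $\{x_j\}$ is an $\ell^1$-sequence in $A$. As $A$ was arbitrary, $\xi$ is not tame. ▌

The next theorem is the central step. Even the case in which $K$ is a single point gives the uniqueness that we are looking for.

**Theorem 8.** *Let $\xi,\eta\in E^{**}$, with $\xi$ tame. Let $P$ be a $\xi$-flow that satisfies (5.1), and $Q$ be an $\eta$-flow. Let $\{u_k\}_{k\in K}$ be a family of 1-Lipschitz functions indexed by a nonempty compact Hausdorff space, and suppose that*

$$k\mapsto Q_tu_k(a)\ \text{ is upper semicontinuous for all }a\in E\text{ and }t\ge0.\tag{8.1}$$

*Then, for all $t>0$,*

$$P_t\big(\max_Ku_k\big)\le\max_KQ_tu_k+t\|\xi-\eta\|\ \text{ on }E.$$

*Proof.* Keep $\xi$ and $\eta$ fixed, and call any collection $(P,Q,K,\{u_k\})$ as in the statement a *system*. For a given system, write $u:=\max_Ku_k$. This maximum exists by (8.1) with $t=0$, and it is 1-Lipschitz. For $v\in E$ and $t>0$, define

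$$V(v,t):=\sup\big[P_tu(v)-\max_KQ_tu_k(0)\big],$$

where the supremum is over all systems. The quantity in brackets has absolute value at most $\|v\|+t\|\xi\|+t\|\eta\|$. So $V$ is finite, and it is 1-Lipschitz in $v$. Translating all the $u_k$ by one vector produces another system. Hence every system satisfies

$$P_tu(b)\le\max_KQ_tu_k(a)+V(b-a,t)\qquad(a,b\in E).\tag{8.2}$$

We must therefore prove that $V(0,t)\le t\|\xi-\eta\|$.

*Step 1. $V$ is positively homogeneous and subadditive.* Let $\lambda>0$, and put $Hw:=\lambda w(\cdot/\lambda)$ for $w\in\mathcal{LIP}(E)$. In either of the directions $\xi$ and $\eta$, we have $HS_{t/\lambda}^\pm H^{-1}=S_t^\pm$. So replacing $P_t$, $Q_t$ and $u_k$ by $HP_{t/\lambda}H^{-1}$, $HQ_{t/\lambda}H^{-1}$ and $Hu_k$ is an invertible operation on systems. It follows that $V(\lambda v,\lambda t)=\lambda V(v,t)$.

Next, (8.2) gives

$$(P_tu)(\cdot+v')\le\max_KQ_tu_k+V(v',t).$$

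Apply $P_s$ and evaluate at $v$. Since $(P,Q,K,\{Q_tu_k\})$ is also a system, we obtain

$$\begin{aligned}P_{s+t}u(v+v')&\le P_s\big(\max_KQ_tu_k\big)(v)+V(v',t)\\&\le\max_KQ_{s+t}u_k(0)+V(v,s)+V(v',t).\end{aligned}$$

Thus $V(v+v',s+t)\le V(v,s)+V(v',t)$.

Consequently, $\varphi:=V(\cdot,1)$ is convex and 1-Lipschitz, and for $\delta>0$,

$$V(v,1+\delta)=(1+\delta)\,\varphi\Big(\frac v{1+\delta}\Big)\ge(1+\delta)\varphi(v)-\delta\|v\|.\tag{8.3}$$

*Step 2. For all $v\in E$ and $\delta>0$,*

$$2V(v,1+\delta)\le\varphi^{**}(v+2\delta\xi)+\varphi^{**}(v-2\delta\eta).\tag{8.4}$$

Let $W\in\mathcal W(\xi)$ and $W'\in\mathcal W(\eta)$ be bounded, and put

$$M:=\sup\{\varphi(v+\delta y-\delta z)\colon y\in W,\ z\in W'\}.$$

Fix a system, and let $c>\max_KQ_{1+\delta}u_k(0)$. Since $Q$ is an $\eta$-flow, each $k\in K$ satisfies

$$\inf_{z\in W'}Q_1u_k(\delta z)\le Q_\delta Q_1u_k(0)<c.$$

By (8.1) and compactness, there are nonempty closed sets $K_1,\dots,K_n$ covering $K$, and points $z_1,\dots,z_n\in W'$, such that $\max_{K_i}Q_1u_k(\delta z_i)<c$ for each $i$. The restriction of our system to $K_i$ is again a system. So (5.1) and (8.2) give, for all $y\in W$,

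$$\begin{aligned}P_1u(v+\delta y)&=\max_iP_1\big(\max_{K_i}u_k\big)(v+\delta y)\\&\le c+\max_i\varphi(v+\delta y-\delta z_i)\le c+M.\end{aligned}$$

Since $P$ is a $\xi$-flow, it follows that $P_{1+\delta}u(v)=P_\delta P_1u(v)\le c+M$. Letting $c$ decrease and taking the supremum over all systems, we obtain $V(v,1+\delta)\le M$. By the convexity of $\varphi$,

$$2M\le\sup_{y\in W}\varphi(v+2\delta y)+\sup_{z\in W'}\varphi(v-2\delta z).$$

Now (8.4) follows from (3.1) by shrinking $W$ and $W'$.

*Step 3.* Let $\gamma>0$. By Lemma 7, there exist $v$ with $\|v\|<\gamma$ and $\delta>0$ such that

$$\varphi^{**}(v+2\delta\xi)+\varphi^{**}(v-2\delta\xi)<2\varphi(v)+2\gamma\delta.$$

Since $\varphi^{**}$ is 1-Lipschitz, (8.3) and (8.4) give

$$(1+\delta)\varphi(v)-\delta\|v\|<\varphi(v)+\gamma\delta+\delta\|\xi-\eta\|.$$

Thus $\varphi(v)<2\gamma+\|\xi-\eta\|$, and so $\varphi(0)<3\gamma+\|\xi-\eta\|$. Letting $\gamma\to0$, we conclude that $V(0,t)=t\varphi(0)\le t\|\xi-\eta\|$. ▌

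**Corollary 9.** *If $\xi$ is tame, there is exactly one $\xi$-flow. It is linear and preserves finite maxima. If, in addition, $\xi$ is reached by a separable subspace, then $\lim_{y\rightsquigarrow\xi}u(y)$ exists for every $u\in\mathcal{LIP}(E)$.*

*Proof.* Let $P$ be as in Lemma 5, $Q$ be any $\xi$-flow, and $u$ be $L$-Lipschitz with $L>0$. Apply Theorem 8 to the single function $u/L$ and the flows $L^{-1}P_t(L\,\cdot)$ and $L^{-1}Q_t(L\,\cdot)$. This gives $P_tu\le Q_tu$.

The same inequality for the function $-u$ and the flow $w\mapsto-Q_t(-w)$ reads $P_t(-u)\le-Q_tu$. Therefore

$$0=P_t0\le P_tu+P_t(-u)\le P_tu-Q_tu\le0,$$

and so $Q=P$. By uniqueness, $P_t(\lambda u)=\lambda P_tu$ for all real $\lambda$. Together with (5.1), this shows that $P_t$ is linear and preserves finite maxima. Under the additional hypothesis, $S^+$ and $S^-$ are both $\xi$-flows by Lemma 4, so they coincide. ▌

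## The oscillation on convex blocks

**Theorem 10.** *Let $\xi$ be tame and reached by a separable subspace of $E$. Let $F$ be a reflexive Banach space, and $\Phi\colon E\to F$ be uniformly continuous on bounded sets. Then $\Phi(y)$ converges in norm as $y\rightsquigarrow\xi$.*

*Proof.* Fix a bounded $B\in\mathcal W(\xi)$. Since $B$ is convex, $\Phi$ is bounded on $B$. So $\Phi(y)$ has a weak cluster point $w\in F$ as $y\rightsquigarrow\xi$. Let $\varepsilon>0$, and choose $L>0$ such that

$$\|\Phi(x)-\Phi(x')\|\le\varepsilon+L\|x-x'\|\qquad(x,x'\in B).$$

Let $K$ be the closed unit ball of $F^*$ with the weak\* topology. For $k\in K$, define an $L$-Lipschitz function on $E$ by

$$u_k(x):=\inf_{x'\in B}\big[\langle\Phi(x')-w,k\rangle+L\|x-x'\|\big].$$

Then

$$\langle\Phi(x)-w,k\rangle-\varepsilon\le u_k(x)\le\langle\Phi(x)-w,k\rangle\qquad(x\in B).\tag{10.1}$$

We check (8.1) for $Q:=S^-$. Suppose that $S_t^-u_{k_0}(a)<c'<c$. For each $W\in\mathcal W(\xi)$, choose $y_W\in W$ and $x_W\in B$ such that

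$$\langle\Phi(x_W)-w,k_0\rangle+L\|a+ty_W-x_W\|<c'.$$

Since $F$ is reflexive, there is a subnet along which $\Phi(x_W)-w$ converges weakly to some $z\in F$ and $L\|a+ty_W-x_W\|$ converges to some $r\in\mathbb R$. Then

$$S_t^-u_k(a)\le\langle z,k\rangle+r\quad\text{for all }k\in K.$$

The right hand side is continuous on $K$ and is at most $c'$ at $k_0$. So $S_t^-u_k(a)<c$ near $k_0$, as required.

By Lemma 4, we can apply Theorem 8 with $\eta:=\xi$, $P:=S^+$, $Q:=S^-$ and the functions $u_k/L$. Using (10.1) and the choice of $w$, we obtain

$$\limsup_{y\rightsquigarrow\xi}\|\Phi(y)-w\|-\varepsilon\le S_1^+\big(\max_Ku_k\big)(0)\le\max_KS_1^-u_k(0)\le0.$$

Now let $\varepsilon\to0$. ▌

**Corollary 11.** *Let $\{x_n\}$ be a bounded sequence in $E$ with no $\ell^1$-subsequence. Let $F$ be reflexive, and $\Phi\colon E\to F$ be uniformly continuous on bounded sets. Then $\{x_n\}$ has a convex block sequence $\{y_j\}$ such that*

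$$\operatorname{diam}\Phi\big(\operatorname{co}\{y_j\colon j\ge n\}\big)\le1/n\quad\text{for all }n\ge1.$$

*Proof.* Any weak\* cluster point $\xi$ of $\{x_n\}$ satisfies the hypotheses of Theorem 10. So there are $W_1\supset W_2\supset\cdots$ in $\mathcal W(\xi)$ with $\operatorname{diam}\Phi(W_n)\le1/n$. These sets are convex, and the result follows from Lemma 3(c). ▌

For the converse, we must transfer Theorem 2 from linear combinations to convex combinations. We do this with a Mazur map whose phase oscillates rapidly, so that a small change in a positive coefficient can produce either sign.

**Theorem 12.** *Let $\{e_n\}$ be an $\ell^1$-sequence in $E$. Then there exist $u\in\mathcal{LIP}(E)$ and $\kappa>0$ such that $\operatorname{diam}u(\operatorname{co}\{y_j\colon j\ge1\})\ge\kappa$ for every convex block sequence $\{y_j\}$ of $\{e_n\}$.*

*Proof.* Regard complex $\ell^2$ as a real Hilbert space, and let $|\cdot|$ and $\rho$ be given for it by Theorem 2. We may suppose that $\|\cdot\|_2\le|\cdot|\le\Lambda\|\cdot\|_2$. Put $\kappa:=(\rho-1)/4$, and choose $\theta>0$ with $\Lambda\sqrt{4\pi/\theta}\le\kappa$. Let

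$$\psi(t):=\sqrt t\,e^{i\theta\log t}\quad(t>0),\qquad\psi(0):=0.$$

On $\Delta:=\operatorname{co}\{e_n\colon n\ge1\}$, define

$$\Psi\Big(\sum_n\mu_ne_n\Big):=\{\psi(\mu_n)\}_{n\ge1}\quad\text{and}\quad h:=|\Psi|.$$

The function $r\mapsto\psi(r^2)$ is $(1+2\theta)$-Lipschitz on $[0,\infty)$, and $(\sqrt s-\sqrt t)^2\le|s-t|$. Since $\{e_n\}$ is an $\ell^1$-sequence, $\Psi$ is therefore a uniformly continuous map into the unit sphere. So $h$ is bounded and uniformly continuous. For sufficiently large $L$, the Lipschitz function

$$u(x):=\inf_{x'\in\Delta}\big[h(x')+L\|x-x'\|\big]\qquad(x\in E)$$

satisfies $h-\kappa\le u\le h$ on $\Delta$.

Let $\{y_j\}$ be a convex block sequence, and $C$ be its convex hull. The unit vectors $z_j:=\Psi(y_j)$ have disjoint supports. Since $\psi$ is multiplicative, every convex combination satisfies

$$\Psi\Big(\sum_j\lambda_jy_j\Big)=\sum_j\psi(\lambda_j)z_j.$$

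Let $a=\sum_{j\le m}a_jz_j$, with real coefficients and $\sum_ja_j^2=1$. For $j\le m$, choose $\lambda_j\in[e^{-2\pi/\theta}a_j^2,a_j^2]$ so that $\psi(\lambda_j)$ is real and has the sign of $a_j$. Put $\lambda_{m+1}:=1-\sum_{j\le m}\lambda_j$, so that $0\le\lambda_{m+1}\le2\pi/\theta$. Then $x:=\sum_{j\le m+1}\lambda_jy_j$ belongs to $C$, and

$$\|\Psi(x)-a\|_2^2\le\sum_{j\le m}(a_j^2-\lambda_j)+\lambda_{m+1}=2\lambda_{m+1}\le4\pi/\theta.$$

Hence $h(x)$ is within $\kappa$ of $|a|$.

By Theorem 2 and density, there are two vectors $a,b$ of this form with $|a|-|b|>\rho-1=4\kappa$. So $\operatorname{diam}h(C)\ge2\kappa$, and $\operatorname{diam}u(C)\ge\kappa$. ▌

## The biconjugate of a Lipschitz function

**Theorem 13.** *For every Banach space $E$, the following are equivalent.*

(a) *$E$ contains no isomorphic copy of $\ell^1$.*

(b) *There is exactly one coherent extension of biconjugation to $\mathcal{LIP}(E)$.*

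(c) *For all $u\in\mathcal{LIP}(E)$ and $\varepsilon>0$, every bounded sequence in $E$ has a convex block sequence $\{y_j\}$ such that $\operatorname{diam}u(\operatorname{co}\{y_j\colon j\ge1\})<\varepsilon$.*

*If $E$ is separable, these are also equivalent to each of the following.*

(d) *There is exactly one extension of biconjugation to $\mathcal{LIP}(E)$.*

(e) *Every $u\in\mathcal{LIP}(E)$ has a real $\mathcal T_{\mathcal{CLB}}$-continuous extension to $E^{**}$.*

*Proof.* Suppose that (a) holds, so that every $\xi\in E^{**}$ is tame. Then (b) follows from Lemma 6(b,c) and Corollary 9, and (c) follows from Corollary 11.

If $E$ is also separable, Lemma 6(a) and Corollary 9 show that every extension is given by

$$\widetilde u(\xi)=\lim_{y\rightsquigarrow\xi}u(y).\tag{13.1}$$

This proves (d). Given $\xi$ and $\varepsilon>0$, (13.1) provides a $\mathcal T_{\mathcal{CLB}}$-open set $O\ni\xi$ such that $|u-\widetilde u(\xi)|\le\varepsilon$ on $O\cap E$. If $\eta\in O$ then $O\cap E$ contains a member of $\mathcal W(\eta)$, and so $|\widetilde u(\eta)-\widetilde u(\xi)|\le\varepsilon$. This proves (e).

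Now suppose that (a) fails. Let $\{e_n\}$ be an $\ell^1$-sequence, and let $u$ and $\kappa$ be as in Theorem 12. Then (c) fails. Let $\xi$ be a weak\* cluster point of $\{e_n\}$. By Lemma 3(c), each $W\in\mathcal W(\xi)$ contains the convex hull of a convex block sequence. Hence

$$S_1^+u(0)-S_1^-u(0)\ge\kappa.$$

So $u(y)$ has no limit as $y\rightsquigarrow\xi$, and (e) fails. Moreover $\xi\notin E$, since otherwise $y\rightsquigarrow\xi$ would imply convergence in norm. By Lemma 4, $S^+$ and $S^-$ are two different $\xi$-flows. By Lemma 6(c), they arise from two different coherent extensions. Thus (b) and (d) fail. ▌

**Theorem 14.** *Suppose that $E$ contains no copy of $\ell^1$, and let $u\mapsto\widetilde u$ be the coherent extension of biconjugation.*

(a) *The extension is linear, $\widetilde u$ has the same Lipschitz constant as $u$, and*

$$\widetilde{u\vee v}=\widetilde u\vee\widetilde v\ \text{ on }E^{**}\qquad(u,v\in\mathcal{LIP}(E)).$$

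(b) *Let $\{u_k\}_{k\in K}$ be 1-Lipschitz functions indexed by a nonempty compact Hausdorff space. Suppose that $k\mapsto\widetilde{u_k}(\xi)$ is upper semicontinuous for every $\xi\in E^{**}$, and let $u:=\max_Ku_k$. Then $\widetilde u=\max_K\widetilde{u_k}$ on $E^{**}$.*

(c) *If $E$ is separable, then (0.5) holds.*

*Proof.* By Lemma 6(b), $\widetilde u(a+t\xi)=P_tu(a)$, where $P$ is the unique $\xi$-flow.

(a) Linearity and the formula for a maximum follow from Corollary 9. If $u$ is 1-Lipschitz, Theorem 8 with $K$ a single point gives $\widetilde u(\xi)\le\widetilde u(\eta)+\|\xi-\eta\|$. Since $\widetilde u$ extends $u$, the Lipschitz constants are equal.

(b) The inequality "$\le$" is Theorem 8 with $\eta:=\xi$ and $Q:=P$. The inequality "$\ge$" follows from (0.2) and the fact that $u\ge u_k$ for all $k$.

(c) By (0.2) and (0.3), $\widetilde u(\xi)$ is at most the infimum in (0.5). The functions $f$ used in (6.1) show that this infimum is at most $S_1^+u(0)$, which equals $\widetilde u(\xi)$ by (13.1). The second equality follows by applying the first to $-u$. ▌

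**Remark 15.** Without separability, (a) of Theorem 13 implies neither (d) nor (e). Let $\Omega$ be an uncountable set, and $\Gamma$ be the set of its subsets with one or two elements, which we write as $\alpha$ and $\alpha\beta$. The space $E:=c_0(\Gamma)$ does not contain $\ell^1$. Let $\xi\in\ell^\infty(\Gamma)$ be the constant function 1, and define $u\in\mathcal{LIP}(E)$ by

$$u(x):=\sup_{\alpha\ne\beta}\big[\min\{x_\alpha,x_\beta\}-x_{\alpha\beta}\big].$$

Let $W\in\mathcal W(\xi)$. By Lemma 3(a), $W$ contains a finitely supported $[0,1]$-valued function that equals 1 on any prescribed finite subset of $\Gamma$. All the points chosen below are of this kind.

First choose $y^1,\dots,y^N\in W$ so that $y^j_{\alpha\beta}=1$ whenever the singletons $\alpha$ and $\beta$ lie in the union of the supports of $y^1,\dots,y^{j-1}$. Let $y\in W$ be their mean. Suppose that $y_\alpha,y_\beta>0$, and let $j$ be the first stage by which both singletons have appeared. Then $\min\{y_\alpha,y_\beta\}\le(N-j+1)/N$ and $y_{\alpha\beta}\ge(N-j)/N$. Thus $u(y)\le1/N$.

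Next, for each $\alpha\in\Omega$ choose $z^\alpha\in W$ with $z^\alpha_\alpha=1$, and fix a countably infinite set $\Omega_0\subset\Omega$. There exists $\beta\notin\Omega_0$ such that $z^\alpha_{\alpha\beta}=0$ for all $\alpha\in\Omega_0$. There then exists $\alpha\in\Omega_0$ such that $z^\beta_{\alpha\beta}=0$. The midpoint $z$ of $z^\alpha$ and $z^\beta$ lies in $W$, and $u(z)\ge1/2$.

So $S_1^-u(0)\le0$ and $S_1^+u(0)\ge1/2$. Hence (e) and (0.5) fail. So does (d), since the upper and lower limits as $y\rightsquigarrow\xi$ both define extensions of biconjugation.

**Remark 16.** In Theorem 14(b), it is not enough to assume upper semicontinuity at the points of $E$. Let $E:=c_0$, $K:=\mathbb N\cup\{\infty\}$, $u_\infty:=0$ and

$$u_n(x):=0\vee\min\{x_n,1-x_{n+1}\}\qquad(n\in\mathbb N).$$

Then $k\mapsto u_k(x)$ is continuous for each $x\in c_0$. Let $\xi:=(1,1,\ldots)$, the point used in [4], Remark 8. By Theorem 14(a), $\widetilde{u_k}(\xi)=0$ for every $k$.

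Let $u:=\max_Ku_k$. If $x_1\ge1/2$, and $n$ is the last index with $x_n\ge1/2$, then $u(x)\ge u_n(x)\ge1/2$. It follows from (13.1) that $\widetilde u(\xi)\ge1/2$, so the conclusion of Theorem 14(b) fails.
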